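# A short proof of exact quantization for multistage stochastic linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère showed that, in a multistage stochastic linear problem with independent stages, integrable costs and finitely supported constraints, the costs can be made finitely supported without changing the expected cost-to-go functions. When the stage problems are bounded below, these functions are moreover affine on the cells of chamber complexes that do not depend on the cost distributions. This note derives both results from one convexity inequality, with the same chambers and, in the two-stage case, the same fan.

## 1. Introduction

### 1.1 Multistage problems and their quantization

A multistage stochastic linear problem (MSLP) has the form

$$
\min\ \mathbb E\Big[\sum_{t=1}^T \mathbf c_t^\top \mathbf x_t\Big]
\quad\text{s.t.}\quad \mathbf A_t\mathbf x_t+\mathbf B_t\mathbf x_{t-1}\le \mathbf b_t\quad(1\le t\le T).
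$$

The state $\mathbf x_0$ is fixed, and $\mathbf x_t\in\mathbb R^{n_t}$ may depend only on the data of stages $1,\dots,t$. Write $\boldsymbol\xi_t=(\mathbf A_t,\mathbf B_t,\mathbf b_t)$. The pairs $(\mathbf c_t,\boldsymbol\xi_t)$ are independent across stages, but $\mathbf c_t$ may depend on $\boldsymbol\xi_t$. The *expected cost-to-go functions* are $V_{T+1}=0$ and

$$
V_t(x)=\mathbb E\Big[\inf_y\big\{\mathbf c_t^\top y+V_{t+1}(y)\ :\ \mathbf A_ty+\mathbf B_tx\le \mathbf b_t\big\}\Big]. \tag{1}
$$

An *exact quantization* is a choice of finitely supported data for which (1) produces the same functions.

**Assumption.** For every $t$:

- **(H1)** $\mathbf c_t$ is integrable and $\boldsymbol\xi_t$ has finite support;
- **(H2)** almost surely, the infimum in (1) is greater than $-\infty$ for all $x$.

Feasible sets may be empty or unbounded, and need not have vertices. Remark 10 describes what happens without (H2).

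### 1.2 Contribution

Under (H1) and (H2), I reprove the quantization theorem of Forcier, Gaubert and Leclère as stated in [1], in its two-stage form (Theorem 7) and its multistage form (Theorem 8). The journal version of their work is [2]. Their complexity results are not treated here.

The primal proof in [1] works one state at a time. It quantizes along the normal fan of the feasible set, invokes the constancy of this fan on chambers, and refines the resulting fans. A second proof uses duality and Minkowski integrals. The multistage step is only outlined in [1]. As I recall [2], it passes to an epigraph and compares two chamber complexes.

The proof below handles all states at once. To a cost $c$, attach the set $S(c)$ of pairs $(x,y)$ such that $y$ is optimal in state $x$. Inequality (3) shows that $S(c)$ is a union of cells from a fixed finite family. Hence there are finitely many sets $S(c)$, which gives the quantization. The value is affine along each optimal cell, which gives the chambers.

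The inequality allows a convex piecewise affine term in the objective, so it applies unchanged at every stage. No duality, lifting or structure theorem for chamber complexes is used. Normal fans appear only afterwards, to identify the quantization with that of [1], and their constancy on chambers follows from the same inequality.

### 1.3 Earlier work

For a linear objective on a polytope, the sets $S(c)$ are the *coherent subdivisions* of Billera and Sturmfels [3]. In that setting Lemmas 3, 5 and 6 belong to their theory; see Craw and Maclagan [4] for polyhedra. Muñoz, Salas and Svensson [5] study affinity on the chambers of a polytope with optimization tools, starting from a quoted Minkowski decomposition of the fibers.

Averaging costs that share a minimizer is the fixed-state argument of [1]. Its dual form underlies adaptive partition methods [6, 7]. The basis decomposition of Walkup and Wets [8] also leads to finite partitions. Applied directly to (1), however, it puts the slopes of $V_{t+1}$ in the constraint matrix, and so does not show that the affine regions are independent of later costs.

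What this note adds is the direct argument, run on a class of functions that the recursion (1) preserves.

### 1.4 Notation and textbook facts

Throughout, $\pi(x,y)=x$. The function $\mathbb I_P$ is $0$ on $P$ and $+\infty$ elsewhere, and $\mathcal F(P)$ is the set of nonempty faces of a polyhedron $P$. Terms of probability zero are omitted from all sums.

A point $z$ of a convex set $C$ lies in the relative interior $\operatorname{ri}C$ if and only if every segment $[z',z]\subset C$ extends beyond $z$ in $C$ [9, Thm. 6.4]. That is, $z=\lambda z'+(1-\lambda)z''$ for some $z''\in C$ and $0<\lambda<1$. This criterion immediately gives

$$
\operatorname{ri}C\cap\operatorname{ri}D\subset\operatorname{ri}(C\cap D),\qquad
\pi(\operatorname{ri}C)\subset\operatorname{ri}\pi(C),\qquad
\mathbb R^n\times\operatorname{ri}C\subset\operatorname{ri}(\mathbb R^n\times C). \tag{2}
$$

An open segment joining a point of $\operatorname{ri}C$ to a point of $C$ lies in $\operatorname{ri}C$, and $\operatorname{ri}C\neq\emptyset$ if $C\ne\emptyset$ [9, Thms. 6.1, 6.2].

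The following facts on polyhedra are also used [9, §§18–19], [10, Chs. 7–8].

- Faces are obtained by turning inequalities into equalities, and their relative interiors partition the polyhedron.
- Projections of polyhedra are polyhedra, and so are finite unions of polyhedra when convex.
- Polyhedral cones are finitely generated.
- A feasible linear program has either a minimizer or an improving recession direction.

## 2. Cells and chambers

For finite families $\mathcal F,\mathcal G$ of nonempty polyhedra, called *cells*, let $|\mathcal F|$ be the union of the cells of $\mathcal F$, and put

$$
\mathcal F\wedge\mathcal G=\{F\cap G: F\in\mathcal F,\ G\in\mathcal G\}\setminus\{\emptyset\},
\qquad \mathbb R^n\times\mathcal F=\{\mathbb R^n\times F:F\in\mathcal F\}.
$$

Following [3], the *chamber* of $x\in\pi(|\mathcal F|)$ and the *chamber complex* are

$$
\sigma(x)=\bigcap_{F\in\mathcal F,\ x\in\pi(F)}\pi(F),
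\qquad
\mathcal C(\mathcal F,\pi)=\{\sigma(x):x\in\pi(|\mathcal F|)\}.
$$

For a polyhedron $P$, write $\mathcal C(P,\pi)=\mathcal C(\mathcal F(P),\pi)$.

**Definition 1.** The family $\mathcal F$ is a *cell system* if, whenever $z\in F\in\mathcal F$, some cell $G\subset F$ satisfies $z\in\operatorname{ri}G$. A function $f$ with values in $\mathbb R\cup\{+\infty\}$ is *$\mathcal F$-polyhedral* if it is convex, has domain $|\mathcal F|$, and is affine on every cell.

For instance, $\mathcal F(P)$ is a cell system and $\mathbb I_P$ is $\mathcal F(P)$-polyhedral. An $\mathcal F$-polyhedral function is polyhedral in the usual sense, since its epigraph is a convex finite union of polyhedra. Its sum with a $\mathcal G$-polyhedral function is $(\mathcal F\wedge\mathcal G)$-polyhedral.

**Lemma 2.** *If $\mathcal F$ and $\mathcal G$ are cell systems, so are $\mathbb R^n\times\mathcal F$, $\mathcal F\wedge\mathcal G$ and $\mathcal C(\mathcal F,\pi)$. Moreover, $x\in\operatorname{ri}\sigma(x)$ for all $x\in\pi(|\mathcal F|)$.*

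*Proof.* The first two cases follow from (2).

Each cell $F$ with $x\in\pi(F)$ contains a cell $G$ with $x\in\pi(\operatorname{ri}G)\subset\operatorname{ri}\pi(G)$. The chamber $\sigma(x)$ is the intersection of these sets $\pi(G)$, so $x\in\operatorname{ri}\sigma(x)$ by (2). Any chamber containing $x$ contains $\sigma(x)$ by definition, so the chambers form a cell system. ∎

## 3. Finitely many costs suffice for all states

Fix a cell system $\mathcal F$ in $\mathbb R^n\times\mathbb R^m$ and an $\mathcal F$-polyhedral function $f$. For $c\in\mathbb R^m$, put

$$
f_c(x,y)=c^\top y+f(x,y),\qquad Q(x,c)=\inf_y f_c(x,y),
$$

$$
S(c)=\{z\in|\mathcal F| : f_c(z)=Q(\pi z,c)\}.
$$

Call $c$ *admissible* if $Q(x,c)>-\infty$ for all $x$. Two costs belong to the same *class* if they have the same set $S(c)$.

**Running example** (from [1]). Let $f=\mathbb I_P$, where

$$
P=\{(x,y)\in\mathbb R\times\mathbb R^2:\|y\|_1\le1,\ y_1\le x,\ y_2\le x\}.
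$$

If $c_1<c_2<0$, the minimizer is $(x,x)$ for $|x|\le\frac12$, then $(x,1-x)$ for $\frac12\le x\le1$, and $(1,0)$ for $x\ge1$. All these costs have the same set $S(c)$, a path of three edges of $P$.

### 3.1 Optimality spreads over cells

**Lemma 3.**

(a) *If $F\in\mathcal F$ and $\operatorname{ri}F$ meets $S(c)$, then $F\subset S(c)$. Hence $S(c)$ is a union of cells.*

(b) *A cost $c$ is admissible if and only if $\pi(S(c))=\pi(|\mathcal F|)$. In that case $Q(\cdot,c)$ is $\mathcal C(\mathcal F,\pi)$-polyhedral.*

*Proof.* (a) Let $z\in S(c)\cap\operatorname{ri}F$ and $z'\in F$. Write $z=\lambda z'+(1-\lambda)z''$ with $z''\in F$ and $0<\lambda<1$. If $\pi w=\pi z'$, then $\lambda w+(1-\lambda)z''$ has the same projection as $z$. Affinity on $F$, optimality of $z$ and convexity give, in this order,

$$
\lambda f_c(z')+(1-\lambda)f_c(z'')=f_c(z)\le f_c\big(\lambda w+(1-\lambda)z''\big)\le\lambda f_c(w)+(1-\lambda)f_c(z''). \tag{3}
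$$

Thus $f_c(z')\le f_c(w)$ for all such $w$, which means $z'\in S(c)$. The second claim follows because every point of $|\mathcal F|$ lies in the relative interior of a cell.

(b) If $\pi(S(c))=\pi(|\mathcal F|)$, then $Q(\cdot,c)$ is finite on this set and $+\infty$ elsewhere, so $c$ is admissible.

Conversely, let $c$ be admissible and $x\in\pi(|\mathcal F|)$. Minimizing $f_c(x,\cdot)$ amounts to finitely many linear programs, one per cell, so the infimum is attained. By (a), $x\in\pi(F)$ for some cell $F\subset S(c)$.

On $F$ we have $Q(\pi z,c)=f_c(z)$, which is affine in $z$. So $Q(\cdot,c)$ is affine on $\pi(F)$, and therefore on $\sigma(x)\subset\pi(F)$. Finally, $Q(\cdot,c)$ is convex as a partial infimum of a convex function, and its domain $\pi(|\mathcal F|)$ is the union of the chambers. ∎

### 3.2 Each class can be replaced by its mean

**Proposition 4.** *There are at most $2^{\#\mathcal F}$ classes, and they are Borel sets. If $\mathbf c$ is integrable and almost surely admissible, then for all $x\in\mathbb R^n$*

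$$
\mathbb E[Q(x,\mathbf c)]=\sum_{\text{classes }\Gamma}\check p_\Gamma\,Q(x,\check c_\Gamma),
\qquad
\check p_\Gamma=\mathbb P[\mathbf c\in\Gamma],\quad
\check c_\Gamma=\mathbb E[\mathbf c\mid\mathbf c\in\Gamma]. \tag{4}
$$

*This function of $x$ is $\mathcal C(\mathcal F,\pi)$-polyhedral.*

*Proof.* By Lemma 3(a), the class of $c$ is determined by which of the sets $\{c':F\subset S(c')\}$, $F\in\mathcal F$, contain $c$. Each of these sets is defined by weak linear inequalities in $c'$, hence is closed. This proves the first claim.

If $x\notin\pi(|\mathcal F|)$, both sides of (4) are $+\infty$. Otherwise, let $\check p_\Gamma>0$. The class $\Gamma$ contains an admissible cost, so by Lemma 3(b) its common set $S(c)$ contains a point $(x,y)$. Thus

$$
c^\top y+f(x,y)\le c^\top y'+f(x,y')\qquad\text{for all }c\in\Gamma,\ y'\in\mathbb R^m.
$$

Taking the conditional expectation given $\mathbf c\in\Gamma$ shows that $y$ is also optimal for $\check c_\Gamma$. Therefore

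$$
\mathbb E[Q(x,\mathbf c)\mid\mathbf c\in\Gamma]=\check c_\Gamma^\top y+f(x,y)=Q(x,\check c_\Gamma).
$$

Summing with weights $\check p_\Gamma$ gives (4). The same identity shows that each $\check c_\Gamma$ is admissible, so the last claim follows from Lemma 3(b). ∎

This completes the quantization of one stage. The multistage theorem needs nothing more, and Section 5 can be read next.

## 4. The two-stage classes come from normal fans

Let $P=\{(x,y):Ay+Bx\le b\}$ be nonempty, with fibers $P_x=\{y:(x,y)\in P\}$. Take $f=\mathbb I_P$ and $\mathcal F=\mathcal F(P)$, so that $Q(x,c)=\inf_{y\in P_x}c^\top y$. For $z=(x,y)\in P$, the cone

$$
K(z)=\{c:z\in S(c)\}
$$

is the negative of the normal cone of $P_x$ at $y$. The *normal fan* of $P_x$ is thus $\mathcal N(P_x)=\{-K(x,y):y\in P_x\}$.

**Lemma 5.** *For $\sigma\in\mathcal C(P,\pi)$, the fan $\mathcal N(P_x)$ is the same for all $x\in\operatorname{ri}\sigma$.*

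*Proof.* By Lemma 3(a), $K$ is constant on the relative interior of each face. So let $x,x'\in\operatorname{ri}\sigma$, let $F$ be a face, and let $z\in\operatorname{ri}F$ project to $x$. It suffices to find a point of $\operatorname{ri}F$ projecting to $x'$.

Let $h$ be the sum of the slacks of the inequalities that are tight on $F$. On $P$, it is nonnegative and vanishes exactly on $F$. By Lemma 3(b), applied to $h+\mathbb I_P$ with cost $0$, the minimum $\min_{y\in P_u}h(u,y)$ is attained and is affine in $u\in\sigma$. It is nonnegative and vanishes at $x\in\operatorname{ri}\sigma$, so it vanishes on $\sigma$. Hence $\sigma\subset\pi(F)$.

Write $x'=\lambda x+(1-\lambda)x''$ with $x''\in\sigma$ and $0<\lambda<1$, and choose $z''\in F$ projecting to $x''$. Then $\lambda z+(1-\lambda)z''$ is the required point. ∎

Denote this fan by $\mathcal N_\sigma$, and form the common refinement

$$
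\mathcal R=\bigwedge_{\sigma\in\mathcal C(P,\pi)}-\mathcal N_\sigma .
$$

**Lemma 6.** *The map $R\mapsto\operatorname{ri}R$ is a bijection from $\mathcal R$ onto the set of classes of admissible costs.*

*Proof.* Fix $x_\sigma\in\operatorname{ri}\sigma$ for each chamber. The members of $\mathcal R$ are the cones $R=\bigcap_\sigma K(x_\sigma,y_\sigma)$ with $y_\sigma\in P_{x_\sigma}$. Since $x\in\operatorname{ri}\sigma(x)$, Lemma 5 shows that the costs in $R$ share a minimizer on every nonempty fiber $P_x$. In particular they are admissible.

*Step 1: if $c\in\operatorname{ri}R$, then $R=\{c':S(c')\supset S(c)\}$.*

The inclusion $\supset$ holds because $S(c)$ contains every $(x_\sigma,y_\sigma)$. Conversely, let $c'\in R$ and write $c=\lambda c'+(1-\lambda)c''$ with $c''\in R$ and $0<\lambda<1$. Let $(x,y)\in S(c)$, and let $y^*$ be a shared minimizer on $P_x$. The numbers $c'^\top(y-y^*)$ and $c''^\top(y-y^*)$ are nonnegative, and their weighted average $c^\top(y-y^*)$ is zero. Both therefore vanish, and $(x,y)\in S(c')$.

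*Step 2: every admissible $c$ lies in some $\operatorname{ri}R$.*

Choose $y_\sigma$ in the relative interior of the set $M$ of minimizers of $c$ on $P_{x_\sigma}$. Let $d_1,\dots,d_k$ generate the cone of feasible directions of $P_{x_\sigma}$ at $y_\sigma$, so that

$$
K(x_\sigma,y_\sigma)=\{c':c'^\top d_j\ge0\text{ for all }j\}.
$$

If $c^\top d_j=0$, then $y_\sigma+\varepsilon d_j\in M$ for small $\varepsilon>0$. As $y_\sigma\in\operatorname{ri}M$, the direction $-d_j$ is also feasible, so $c'^\top d_j=0$ throughout $K(x_\sigma,y_\sigma)$. Every inequality tight at $c$ is thus tight on the whole cone, and $c\in\operatorname{ri}K(x_\sigma,y_\sigma)$. Now intersect over $\sigma$ and use (2).

By Step 1, $S(c)$ is constant on $\operatorname{ri}R$, and its value there determines $R$. Together with Step 2, this proves the lemma. ∎

**Theorem 7 (two-stage quantization; Forcier, Gaubert, Leclère).** *Let $P$ be nonempty. Let $\mathbf c$ be integrable and suppose that, almost surely, $y\mapsto\mathbf c^\top y$ is bounded below on each fiber. Then, for all $x\in\mathbb R^n$,*

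$$
V(x):=\mathbb E\Big[\min_{y\in P_x}\mathbf c^\top y\Big]=\sum_{R\in\mathcal R}\check p_R\min_{y\in P_x}\check c_R^\top y,
$$

*where $\check p_R=\mathbb P[\mathbf c\in\operatorname{ri}R]$ and $\check c_R=\mathbb E[\mathbf c\mid\mathbf c\in\operatorname{ri}R]$. The function $V$ is polyhedral, has domain $\pi(P)$, and is affine on every chamber of $\mathcal C(P,\pi)$.*

*Proof.* This is Proposition 4, with the classes identified by Lemma 6. ∎

The hypotheses on $\mathbf c$ are implicit in [1]. Integrability is needed to define the $\check c_R$, and an inadmissible cost lies in no cone of $\mathcal R$.

## 5. Several stages and random constraints

For $\xi=(A,B,b)\in\operatorname{supp}\boldsymbol\xi_t$, let $P_t(\xi)=\{(x,y):Ay+Bx\le b\}$. The iterated chamber complexes of [1] are defined by $\mathcal P_{T+1}=\{\mathbb R^{n_T}\}$ and

$$
\mathcal F_{t,\xi}=(\mathbb R^{n_{t-1}}\times\mathcal P_{t+1})\wedge\mathcal F(P_t(\xi)),
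\qquad
\mathcal P_t=\bigwedge_{\xi\in\operatorname{supp}\boldsymbol\xi_t}\mathcal C(\mathcal F_{t,\xi},\pi).
$$

They depend only on the supports of the constraint data. By Lemma 2, they are all cell systems.

**Theorem 8 (multistage quantization; Forcier, Gaubert, Leclère).** *Assume (H1) and (H2). Then each $V_t$ is polyhedral, has domain $|\mathcal P_t|$, and is affine on every cell of $\mathcal P_t$. For all $x$,*

$$
V_t(x)=\sum_{\xi=(A,B,b)}\ \sum_{\Gamma}\check p_{t,\xi,\Gamma}\,
\min_y\big\{\check c_{t,\xi,\Gamma}^\top y+V_{t+1}(y):Ay+Bx\le b\big\}. \tag{5}
$$

*Here $\xi$ ranges over $\operatorname{supp}\boldsymbol\xi_t$, $\Gamma$ ranges over the at most $2^{\#\mathcal F_{t,\xi}}$ classes of the function $f_{t,\xi}(x,y)=V_{t+1}(y)+\mathbb I_{P_t(\xi)}(x,y)$, and*

$$
\check p_{t,\xi,\Gamma}=\mathbb P[\boldsymbol\xi_t=\xi,\ \mathbf c_t\in\Gamma],
\qquad
\check c_{t,\xi,\Gamma}=\mathbb E[\mathbf c_t\mid\boldsymbol\xi_t=\xi,\ \mathbf c_t\in\Gamma].
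$$

*In particular, the MSLP has an exact quantization.*

*Proof.* The function $V_{T+1}=0$ is $\mathcal P_{T+1}$-polyhedral. Suppose that $V_{t+1}$ is $\mathcal P_{t+1}$-polyhedral. Then $f_{t,\xi}$ is $\mathcal F_{t,\xi}$-polyhedral. Given $\boldsymbol\xi_t=\xi$, the cost $\mathbf c_t$ is integrable and almost surely admissible, by (H1) and (H2).

Apply Proposition 4 to each of these conditional laws, and sum with weights $\mathbb P[\boldsymbol\xi_t=\xi]$. This gives (5) and shows that $V_t$ is $\mathcal P_t$-polyhedral, which completes the induction.

Now let the data of stage $t$ equal $(\check c_{t,\xi,\Gamma},\xi)$ with probability $\check p_{t,\xi,\Gamma}$, independently across stages. For these data, recursion (1) is exactly (5), so it produces the same functions. ∎

**Remark 9 (dependence on later costs).** The classes at stage $t$ do not depend on the law of $\mathbf c_t$, but they may depend on later laws through $V_{t+1}$. This is unavoidable. With scalar constraints $0\le x_{T-1}\le1$ and $x_T=x_{T-1}$, one gets $V_{T-1}=\mathbb E[\min(0,\mathbf c_{T-1}+\mathbb E\mathbf c_T)]$. A partition that is exact for every law of $\mathbf c_{T-1}$ must separate the two sides of $-\mathbb E\mathbf c_T$.

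**Remark 10 (unbounded problems).** With the convention $(+\infty)+(-\infty)=+\infty$, an exact quantization exists under (H1) alone.

In Section 3, $f$ is polyhedral, so $Q(x,c)$ is the value of a linear program in which $x$ enters only the right-hand side. Its recession directions do not depend on $x$. An inadmissible cost therefore has $Q(\cdot,c)=-\infty$ on all of $\pi(|\mathcal F|)$, and such costs form a single class. If this class is represented by any one of its members instead of its mean, (4) remains true.

Let $t$ be the last stage at which (H2) fails, and quantize it in this way. By backward induction, for every $s\le t$, the function $V_s$ equals $-\infty$ on $|\mathcal P_s|$ and $+\infty$ elsewhere, whatever the costs before stage $t$. Those costs can be replaced by $0$.

## 6. The running example, computed

The maximal chambers are $[-\frac12,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$. There are thirteen classes: the origin, the six open rays through $\pm(1,1)$, $\pm(1,-1)$, $(-1,0)$ and $(0,-1)$, and the six open sectors between them.

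Let $\mathbf c$ be uniform on $[-1,1]^2$. Then $-3\check{\mathbf c}$ takes each of the values $(2,1)$, $(1,2)$, $(2,-1)$, $(-1,2)$ with probability $\frac18$, and each of $(-2,0)$, $(0,-2)$ with probability $\frac14$. Theorem 7 gives

$$
V(x)=-\tfrac1{12}\min\{5+10x,\ 5+4x,\ 6+2x,\ 8\}\qquad\text{for }x\ge-\tfrac12,
$$

and $V(x)=+\infty$ otherwise.

## 7. Conclusion

Under (H1) and (H2), the quantization theorem rests on one fact: a cell that is optimal at a relative interior point is optimal throughout.

- Finitely many sets of cells can be optimal, so finitely many costs suffice.
- The value is affine on the projection of each optimal cell, hence on each chamber.
- The chambers form a cell system again, so the argument repeats at the preceding stage.
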